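# Review Effort in Ranking with Slot Constraints: Tight Bounds for MatchRank

Claude

*Autonomous unpublished manuscript*

## Abstract

In ranking with slot constraints, a reviewer reads candidates in ranked order until $s$ slots can be filled. The MatchRank algorithm of Guo, Wang, Thymes and Joachims has a $(1-1/e)$ guarantee for the expected number of slots filled by each prefix. It is evaluated, however, by the number of reviews needed to fill all slots. We determine its worst-case approximation ratio for the expectation of this number, in the limit of many Monte-Carlo samples. For arbitrary relevance distributions the ratio is exactly $4\sqrt{s}$, for every $s$. For independent candidates it is $\Theta((s/\ln s)^{1/4})$. The second lower bound uses only two groups of slots, and MatchRank fills the optimal expected number of slots at every cutoff of that instance. We also show that, for arbitrary distributions, no ranker that sees only expected matching sizes and the relevance distributions of individual candidates has ratio below $\sqrt{s/8}$, whatever its running time.

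## 1 Introduction

Admissions offices, recruiters and trial coordinators have to fill positions of several kinds, and they learn whether a candidate fits only through a costly review. Guo et al. [8] model this task as *ranking with slot constraints*. They show that the Probability Ranking Principle [10] can fail badly on it, and they propose MatchRank, which greedily increases the expected size of a maximum matching between ranked candidates and slots.

Their paper uses two measures of quality. The theorem concerns $M(X)$, the expected number of slots filled by a prefix $X$. Up to sampling error, each prefix of MatchRank is within a factor $1-1/e$ of the best set of its size. The tables of experiments report $k_{\min}$, the number of reviews until every slot is filled, and no guarantee is given for it. This raises two questions. How good is MatchRank for $k_{\min}$? And would a better optimizer of $M$ do better?

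We answer both for the expectation of $k_{\min}$. The approximation ratio of MatchRank is exactly $4\sqrt s$ in general, and $\Theta((s/\ln s)^{1/4})$ for independent candidates. Improving $1-1/e$ all the way to $1$ would not remove a polynomial loss. There is an independent instance on which some ranking needs $O(s)$ reviews in expectation, while every ranking that maximizes $M$ at all cutoffs needs $\Omega(s^{5/4}/\ln^{1/4}s)$. For general distributions, MatchRank is optimal up to a constant factor among all rankers based on $M$.

## 2 Related Work

Three lines of research are close to ours.

**Min-sum set cover** is the case $s=1$. Feige, Lovász and Tetali [6] show that greedy has ratio $4$, a bound implicit in [3], and that a smaller ratio is NP-hard to achieve. Streeter and Golovin [11] extend the factor $4$ to the sum of the uncovered value of a submodular function over all prefixes. In our setting that sum counts open slots, whereas $k_{\min}$ records only whether some slot is open. We reprove their bound as one step of our analysis. The weights $1/i^2$ in our first construction come from the lower bound in [6].

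**Submodular ranking**, introduced by Azar and Gamzu [2], asks for an order that minimizes the average time at which submodular functions reach the value $1$. They give an $O(\ln(1/\epsilon))$-approximation, where $\epsilon$ is the smallest nonzero marginal gain; see also [9]. MatchRank is an instance of the algorithm they call cumulative greedy. The closest earlier result is their example with $n$ functions on which this algorithm loses a factor $\Omega(\sqrt n)$, so the observation that it can lose a square root is theirs. That example uses marginal gains of very different sizes, while a candidate enlarges a matching by $0$ or $1$. We know of no earlier matching upper bound, exact constant, or analysis of this algorithm under independence. Our Lemma 2 is a form of the comparison of non-completion probabilities at rescaled times used in [1, 9].

**Non-adaptive probing** has recently been studied by Ghuge, Moondra and Singh [7], who give LP-based algorithms and hardness results for finding a matroid basis among correlated active elements. Brody et al. [5] reduce non-adaptive probing problems to submodular ranking by sampling. These papers design algorithms for the stopping time itself. We ask what can be achieved by optimizing the expected matching size.

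## 3 Problem Setting

There are $c$ candidates, a set $\mathcal S$ of $s<c$ slots, and a random relevance matrix $R\in\{0,1\}^{c\times s}$. For a set $X$ of candidates, $\mathrm{MBM}(X,\mathcal S\mid R)$ is the size of a maximum matching of $X$ to slots along relevant pairs. We write

$$D(X)=s-\mathrm{MBM}(X,\mathcal S\mid R),\qquad M(X)=s-\mathbb E\,D(X).$$

Thus $D(X)$ is the number of open slots. For each $R$, the matching size is monotone and submodular in $X$ [8, Lemma 1]. Candidates are *independent* if the rows of $R$ are independent. Entries within a row may still be dependent.

A small example shows how the two measures can disagree.

**Example 1.** There are 100 slots. In each outcome exactly 100 candidates are relevant, each to a different slot. With probability 0.9 they are 99 fixed candidates and one random member of a pool of 1,000. With probability 0.1 they are 100 random members of a second pool of 10,000.

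A member of the first pool adds 0.0009 to $M$, and a member of the second adds 0.001. Maximizing $M$ therefore puts the large pool before the small one, which costs more than 9,000 reviews in expectation. Swapping the pools costs fewer than 1,650.

### 3.1 Ranking Objective

For a ranking $\sigma$ with prefixes $X_0\subset\dots\subset X_c$, let $k_{\min}$ be the least $t$ with $D(X_t)=0$. If there is no such $t$, the reviewer reads the whole list and we set $k_{\min}=c$. Define

$$\mathrm{cost}(\sigma)=\mathbb E\,k_{\min}=\sum_{t=0}^{c-1}P\bigl(D(X_t)>0\bigr),\qquad \mathrm{OPT}=\min_\sigma \mathrm{cost}(\sigma).$$

The benchmark is the best fixed ranking, which does not adapt to the reviews.

### 3.2 MatchRank Algorithm

MatchRank repeatedly appends an unranked candidate $C$ with the largest *gain* $M(X\cup\{C\})-M(X)$, where $X$ is the current prefix. We analyze it with exact gains. Our upper and lower bounds hold however ties are broken.

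In [8] the gains are estimated from samples. On a fixed instance, as the number of samples grows, the estimates reproduce all strict inequalities between gains with probability tending to one. The sampled run is then an exact run with some tie-breaking. Theorems 1 and 2 therefore also describe the sampled algorithm in this limit.

### 3.3 Theoretical Analysis

We state the results here and prove them in the supplementary material. The first makes no assumption on the distribution of $R$.

**Theorem 1.** *For every $s\ge1$ and every distribution of $R$,*

$$\mathrm{cost}(\mathrm{MatchRank})\le 4\sqrt s\cdot\mathrm{OPT}.$$

*For every $s\ge 1$ and $\varepsilon>0$ there is an instance, in which all slots can always be filled, with $\mathrm{cost}(\mathrm{MatchRank})\ge(4\sqrt s-\varepsilon)\,\mathrm{OPT}$.*

The tight instances are strongly correlated. Independence halves the exponent and saves a further logarithmic factor.

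**Theorem 2.** *For independent candidates, as $s\to\infty$,*

$$\mathrm{cost}(\mathrm{MatchRank})\le(8+o(1))\,(s/\ln s)^{1/4}\cdot\mathrm{OPT}.$$

*For every sufficiently large $s$ there is an instance with independent candidates and two groups of identical slots such that:*

1. *$\mathrm{OPT}=O(s)$;*
2. *MatchRank has $k_{\min}=\Omega\bigl(s\,(s/\ln s)^{1/4}\bigr)$ in every outcome;*
3. *for every $k$, the top $k$ of MatchRank maximizes $M$ among all sets of size $k$.*

The upper bound rests on the fact that rare shortfalls are small under independence. If a set leaves a slot open with small probability $\pi$, then conditionally on that event it leaves $O(1+\sqrt{s/\ln(1/\pi)})$ slots open on average.

In the lower bound, each candidate is relevant to a whole group of slots or to none of it, as in the synthetic model of [8]. A ranking that maximizes $M$ at every cutoff is necessarily a MatchRank ranking, so item 2 applies to all such rankings. The constants hidden in items 1 and 2 are absolute but far from optimized.

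Our last result concerns a whole class of algorithms. Call a possibly randomized ranker *$M$-based* if it depends on the distribution of $R$ only through the function $M$ and the distributions of the individual rows. It may read $M$ on all $2^c$ sets. With exact probabilities, this class contains MatchRank and all the baselines of [8].

**Theorem 3.** *For every $s$ and every $M$-based ranker, there is an instance with $s$ slots and correlated candidates on which the ranker's expected cost is at least $\sqrt{s/8}\cdot\mathrm{OPT}$.*

Hence no $M$-based ranker improves the ratio in Theorem 1 by more than a factor $8\sqrt2$.

## 4 Extensions and Future Work

Theorem 3 can be avoided by changing the objective. Suppose that, in each outcome, a candidate's contribution is divided by the number of open slots before the expectation is taken. This is the rule of Azar and Gamzu [2], and its cost is at most $4H_s\cdot\mathrm{OPT}$, where $H_s=\sum_{j\le s}1/j$. The bound is essentially that of [1, 2], and Section A.5 verifies it under our conventions.

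The large loss of MatchRank comes from the last few slots. For $1\le r\le s$, its expected number of reviews until fewer than $r$ slots are open (or the list ends) is at most $4\sqrt{s/r}\cdot\mathrm{OPT}$. This is shown in Section A.2.

The upper bound in Theorem 1 uses only that $s-D$ is monotone submodular and that $D$ takes values in $\{0\}\cup[1,s]$. It therefore applies to submodular ranking with functions into $[0,1]$ that reach $1$ and have nonzero marginal gains at least $\epsilon$. Cumulative greedy has ratio at most $4/\sqrt\epsilon$ there, and this is exact whenever $1/\epsilon$ is an integer.

We have not determined the leading constant in Theorem 2, or whether an efficient ranker achieves a constant ratio for independent candidates.

## 5 Conclusion

With exact gains, MatchRank approximates the expected number of reviews within exactly $4\sqrt s$ in general, and within $\Theta((s/\ln s)^{1/4})$ for independent candidates. A polynomial loss remains when the expected matching size is optimized perfectly. Applications that must fill every slot and need a worst-case guarantee should give more weight to outcomes in which few slots remain open.

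## A Supplementary Material

### A.1 Comparing MatchRank with the Optimal Ranking

Let $X_t$ be the prefixes of MatchRank, and let $Y_u$ be the prefixes of a ranking of cost $\mathrm{OPT}$. Put

$$d_t=\mathbb E\,D(X_t),\qquad f_t=P(D(X_t)>0),\qquad g_t=d_{t-1}-d_t .$$

Define $d_u^*$ and $f_u^*$ in the same way from $Y_u$. Then $\mathrm{OPT}=\sum_{u<c}f_u^*\ge1$.

**Lemma 1.** *For $0\le t<c$ and $0\le u\le c$,*

$$d_t\le \mathbb E\,D(X_t\cup Y_u)+u\,g_{t+1}\qquad\text{and}\qquad f_t\le f_u^*+u\,g_{t+1}.$$

*Proof.* By submodularity, in every outcome

$$D(X_t)-D(X_t\cup Y_u)\le\sum_{C\in Y_u}\bigl(D(X_t)-D(X_t\cup\{C\})\bigr).\tag{1}$$

Each summand has expectation at most $g_{t+1}$ by the greedy choice, which gives the first claim. The left side is nonnegative, and it is at least $1$ when $D(X_t)>0=D(Y_u)$. That event has probability at least $f_t-f_u^*$, which gives the second claim. ∎

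**Lemma 2.** *Let $a_t,b_t,h_{t+1}\ge0$ for $0\le t<m$. Suppose that $a_t\le b_u+u\,h_{t+1}$ whenever $0\le u\le t<m$. Then for every real $\lambda\ge1$,*

$$\sum_{t<m}a_t\le\lambda\sum_{u<m}b_u+\frac1\lambda\sum_{t=1}^m t\,h_t .$$

*Proof.* For real $x\in[0,m)$ take $t=\lfloor x\rfloor$ and $u=\lfloor x/\lambda\rfloor$. Then $u\le t$ and $u\le(t+1)/\lambda$, so

$$a_{\lfloor x\rfloor}\le b_{\lfloor x/\lambda\rfloor}+\tfrac1\lambda(\lfloor x\rfloor+1)\,h_{\lfloor x\rfloor+1}.$$

Integrate over $x\in[0,m)$. ∎

**Lemma 3.** *For an integer $0\le\tau<c$, let $B_\tau=\sum_{u<c}\min(d_\tau,d_u^*)$. For every $\lambda\ge1$,*

$$\mathrm{cost}(\mathrm{MatchRank})\le\tau+\lambda\,\mathrm{OPT}+4B_\tau/\lambda .$$

*Proof.* Let $m=c-\tau$ and $h_t=g_{\tau+t}$. Exchanging the order of summation gives

$$G:=\sum_{t=1}^m t\,h_t=\sum_{t<m}(d_{\tau+t}-d_c).$$

By monotonicity, $\mathbb E\,D(X_{\tau+t}\cup Y_u)\le\min(d_\tau,d_u^*)$. The first part of Lemma 1 therefore lets us apply Lemma 2 to the nonnegative sequences

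$$a_t=d_{\tau+t}-d_c,\qquad b_u=\min(d_\tau,d_u^*)-d_c .$$

With parameter $2$ it gives $G\le2B_\tau+G/2$, so $G\le4B_\tau$.

The second part of Lemma 1 lets us apply Lemma 2 to $a_t=f_{\tau+t}$ and $b_u=f_u^*$. This gives $\sum_{\tau\le t<c}f_t\le\lambda\,\mathrm{OPT}+G/\lambda$. The terms with $t<\tau$ sum to at most $\tau$. ∎

### A.2 Proof of Theorem 1

**Upper bound.** Since $d_u^*\le s f_u^*$, we have $B_0\le s\cdot\mathrm{OPT}$. Apply Lemma 3 with $\tau=0$ and $\lambda=2\sqrt s$.

For the extension in Section 4, note that (1) also gives $P(D(X_t)\ge r)\le f_u^*+u\,g_{t+1}/r$. The last step of Lemma 3 then bounds the sum of these probabilities by $\lambda\,\mathrm{OPT}+4s\,\mathrm{OPT}/(r\lambda)$. Take $\lambda=2\sqrt{s/r}$.

**The instance.** Take integers $K>s$ and $m\ge1$, and let $\rho=1-1/K$. Choose $J$ with $\rho^{-(J-1)/2}>m$. There are $m$ classes of candidates. Class $i$ consists of $K+1$ *specialists* and $J$ *decoys* $(i,x)$, $0\le x<J$. The *level* of decoy $(i,x)$ is $i\rho^{-x/2}$. Every class has a decoy of level above $m$.

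To generate $R$, draw independently:

- a class $I$ with $P(I=i)=1/(\zeta i^2)$, where $\zeta=\sum_{i\le m}i^{-2}$;
- a uniformly random injection $\phi$ from the slots $\{1,\dots,s\}$ to $\{1,\dots,K+1\}$;
- a uniform $V\in(0,1)$.

Give slot $j$ the *mark* $j-1+V$. Specialist $\phi(j)$ of class $I$ is relevant to slot $j$. Decoy $(I,x)$ is relevant to slot $j$ if the mark of $j$ lies in $(s\rho^{x+1},s\rho^x]$. There are no other relevant pairs.

The interval of a decoy has length $s\rho^x/K<1$, so every candidate is relevant to at most one slot. The matching size of a set is thus the number of slots that have a relevant candidate in it. Also, the expected number of marks in a subinterval of $(0,s]$ equals its length.

The specialists of class $I$ fill all slots. Ranking the specialists class by class gives

$$\mathrm{OPT}\le(K+1)\,\mathbb E I=(K+1)H_m/\zeta.\tag{2}$$

**The order chosen by MatchRank.** Suppose the current prefix consists of decoys. Each slot has at most one relevant decoy, so an unranked decoy $(i,x)$ of level $y$ has gain

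$$\frac1{\zeta i^2}\cdot\frac{s\rho^x}{K}=\frac{s}{\zeta K y^2}.$$

Suppose also that the ranked decoys of class $i$ are $(i,0),\dots,(i,x-1)$, with $x<J$. Given $I=i$, the open slots are those with mark at most $s\rho^x$. Since $\phi$ is independent of $V$, a specialist of class $i$ has gain

$$\frac1{\zeta i^2}\cdot\frac{s\rho^x}{K+1}.$$

This is strictly less than the gain of $(i,x)$. By induction, MatchRank begins with all decoys of level at most $m$, in nondecreasing order of level.

**Its cost.** Let $\nu(y)$ be the number of decoys of level below $y$. For $1\le y\le m$, using $\ln(1/\rho)\le1/(K-1)$,

$$\nu(y)\ge\sum_{1\le i<y}\frac{2\ln(y/i)}{\ln(1/\rho)}\ge2(K-1)\int_1^y\ln\frac yz\,dz=2(K-1)(y-1-\ln y).$$

Hence $\nu(y)\ge2(K-1)(y-2\sqrt y)$. This last bound also holds for $0<y<1$, where its right side is negative.

Slot 1 has mark $V$. A decoy $(I,x)$ relevant to it satisfies $s\rho^{x+1}<V$, so its level exceeds

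$$\Lambda=I\sqrt{\rho s/V}.$$

It follows that $k_{\min}\ge\nu(\Lambda)$ whenever $\Lambda\le m$.

Fix $\delta\in(0,1)$ and let $m'=\lfloor m\sqrt{\delta/s}\rfloor$. On the event $A=\{V\ge\delta,\ I\le m'\}$ we have $\Lambda\le m$. By independence,

$$\mathbb E[\Lambda\mathbf 1_A]=2\sqrt{\rho s}\,(1-\sqrt\delta)\,\frac{H_{m'}}{\zeta},\qquad \mathbb E\sqrt\Lambda\le\frac43\,s^{1/4}\sum_{i\ge1}\frac{i^{-3/2}}{\zeta}\le\frac{4s^{1/4}}{\zeta}.$$

Together with (2), this yields

$$\frac{\mathrm{cost}(\mathrm{MatchRank})}{\mathrm{OPT}}\ge\frac{K-1}{K+1}\cdot\frac{4\sqrt{\rho s}\,(1-\sqrt\delta)H_{m'}-16s^{1/4}}{H_m}.$$

As $m\to\infty$, we have $H_m\to\infty$ and $H_{m'}/H_m\to1$. Then let $K\to\infty$ and $\delta\to0$. The right side tends to $4\sqrt s$. ∎

### A.3 Proof of Theorem 2

We use a standard consequence of the sub-additivity of entropy [4, Chapters 4 and 6]. Let $Z\ge0$ be a function of finitely many independent variables with finite ranges. For each $i$, let $Z_i\ge Z$ be a function that does not depend on the $i$-th variable. Then

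$$\mathrm{Ent}(Z):=\mathbb E[Z\ln Z]-\mathbb EZ\,\ln\mathbb EZ\ \le\ \sum_i\mathbb E\Bigl[Z\ln\frac Z{Z_i}-Z+Z_i\Bigr],\tag{3}$$

where the logarithmic terms are $0$ when $Z=0$.

**Lemma 4.** *Suppose candidates are independent. Let $X$ be a set of candidates with $\pi=P(D(X)>0)\in(0,1)$. Then*

$$\mathbb E\,D(X)\le\pi\Bigl(1+\sqrt{2s/\ln(1/\pi)}\Bigr).$$

*Proof.* Write $D=D(X)$. Apply (3) to the rows of the candidates $C\in X$, with

$$Z=(D-1)_+^2,\qquad Z_C=\bigl(D(X\setminus\{C\})-1\bigr)_+^2 .$$

In a given outcome, the term of $C$ in (3) vanishes unless $D(X\setminus\{C\})=D+1$. Such a candidate belongs to every maximum matching, so there are at most $s$ of them.

For such a candidate, the term is $0$ if $D=0$ and $1$ if $D=1$. If $D=j+1\ge2$, it equals

$$2j+1-2j^2\ln(1+1/j)\le2,$$

because $\ln(1+x)\ge x-x^2/2$. Thus $\mathrm{Ent}(Z)\le2s\pi$.

On the other hand, $Z$ vanishes outside the event $\{D>0\}$. Jensen's inequality conditioned on this event gives $\mathbb E[Z\ln Z]\ge\mathbb EZ\,\ln(\mathbb EZ/\pi)$, that is, $\mathrm{Ent}(Z)\ge\mathbb EZ\,\ln(1/\pi)$. Hence $\mathbb EZ\le2s\pi/\ln(1/\pi)$. By Cauchy–Schwarz,

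$$\mathbb ED=\pi+\mathbb E(D-1)_+\le\pi+\sqrt{\pi\,\mathbb EZ},$$

and the claim follows. ∎

**Upper bound.** Let $s\ge2$, and put

$$u_0=\lceil s^{1/8}\,\mathrm{OPT}\rceil,\qquad\tau=\lceil2u_0\ln s\rceil,\qquad L=1+4\sqrt{s/\ln s}.$$

Then $\tau=O(s^{1/8}\ln s)\cdot\mathrm{OPT}$. If $\tau\ge c$, the cost is at most $\tau$ and we are done. So assume $u_0\le\tau<c$.

The sequence $f_u^*$ is nonincreasing, so $uf_u^*\le\mathrm{OPT}$. For $u_0\le u<c$ this gives $f_u^*\le s^{-1/8}$, and Lemma 4 gives $d_u^*\le Lf_u^*$.

Lemma 1 with $u=u_0$ gives $d_{t+1}-d^*_{u_0}\le(1-1/u_0)(d_t-d^*_{u_0})$. Therefore

$$d_\tau\le d^*_{u_0}+s\,e^{-\tau/u_0}\le Lf^*_{u_0}+1/s .$$

Splitting the sum $B_\tau$ at $u_0$, we obtain

$$B_\tau\le u_0\bigl(Lf^*_{u_0}+1/s\bigr)+L\sum_{u_0\le u<c}f_u^*\le L\cdot\mathrm{OPT}+u_0/s\le(L+2)\,\mathrm{OPT}.$$

Lemma 3 with $\lambda=2\sqrt{L+2}$ now bounds the cost by

$$\tau+4\sqrt{L+2}\cdot\mathrm{OPT}=(8+o(1))(s/\ln s)^{1/4}\,\mathrm{OPT}.$$

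**A binomial estimate.** For the lower bound let $s$ be large, $Q=(s/\ln s)^{1/4}$ and $\ell=\lfloor Q^2\rfloor$. Write $W_N$ for a $\mathrm{Bin}(N,1/2)$ variable. Let $N$ be the least integer with

$$\pi:=P(W_N<s-1)\le1/Q .$$

Since $P(W_N<s-1)\ge\frac12P(W_{N-1}<s-1)$, minimality gives $\pi>1/(2Q)$. We have $N\ge s$ because $\pi<1/2$, and $N\le3s$ by Hoeffding's inequality.

**Lemma 5.** *For large $s$, $P(W_N<s-1-\ell)\ge\kappa\pi$, where $\kappa=e^{-10}/2$.*

*Proof.* Let $z=\sqrt{N\ln s}$ and $\mu(w)=P(W_N=w)$. Hoeffding's inequality gives $P(W_N<N/2-z)\le s^{-2}\le\pi/2$. So the integers $w$ with $N/2-z\le w<s-1$ have total mass at least $\pi/2$.

For integers $v$ with $N/2-2z\le v\le N$, and for large $s$,

$$\frac{\mu(v-1)}{\mu(v)}=\frac v{N-v+1}\ge1-\frac{9z}N\ge e^{-10z/N}.$$

Moreover $\ell\le z$ and $z\ell/N\le\sqrt{s/N}\le1$. Hence $\mu(w-\ell)\ge e^{-10}\mu(w)$ for each $w$ in the above range. Sum over $w$. ∎

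**The instance.** The first group has $s-1$ slots and the second has one. Let

$$p=Q/s,\qquad q=\kappa\pi p/4 .$$

There are three kinds of candidates, all independent:

- $N$ *strong* candidates, each relevant to the whole first group with probability $1/2$;
- $s^2$ *reserve* candidates, each relevant to the whole first group with probability $p$;
- $s^2$ *rare* candidates, each relevant to the last slot with probability $q$.

With the remaining probability, a candidate is relevant to no slot.

**Item 1.** Rank the strong candidates first, and then alternate between reserve and rare candidates. For the analysis, extend these two lists to infinite i.i.d. sequences. Let $T_1$ be the number of reserve candidates needed to complete the first group. Let $T_2$ be the number of rare candidates needed to fill the last slot. Then

$$k_{\min}\le N+2\max(T_1,T_2).$$

This remains true when the maximum exceeds $s^2$, since the right side then exceeds $c$.

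Apply Lemma 4 to the strong candidates and the first group alone. Since $\pi\le1/Q$ and $\ln Q=\Theta(\ln s)$,

$$\mathbb E(s-1-W_N)_+\le\frac1Q\Bigl(1+\sqrt{2s/\ln Q}\Bigr)=O(Q).$$

Each vacancy takes $1/p$ reserve candidates in expectation, so $\mathbb ET_1=O(Q)/p=O(s)$. Also $\mathbb ET_2=1/q\le8s/\kappa$. Thus $\mathrm{OPT}=O(s)$. By Markov's inequality, all slots can be filled with probability $1-O(1/s)$.

**Item 2.** Let $t_0=\lfloor\ell/(2p)\rfloor=\Theta(sQ)$, which is less than $s^2$. Consider any set $X$ of fewer than $t_0$ candidates.

The expected number of relevant reserve candidates in $X$ is at most $\ell/2$. So this number is at most $\ell$ with probability at least $1/2$. Independently, by Lemma 5, fewer than $s-1-\ell$ strong candidates are relevant with probability at least $\kappa\pi$. Hence $X$ leaves the first group incomplete with probability at least $\kappa\pi/2$.

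Some reserve candidate lies outside $X$, and its gain is at least $p\kappa\pi/2=2q$. A rare candidate has gain at most $q$. So MatchRank puts no rare candidate in its first $t_0$ positions, and $k_{\min}\ge t_0$ in every outcome.

**Item 3.** List the strong candidates followed by the reserve candidates, and let $\alpha(i)$ be the value of $M$ on the first $i$ of them. Let $\beta(j)=1-(1-q)^j$. By stochastic domination, a set with $j$ rare candidates and $i$ others has value at most $\alpha(i)+\beta(j)$.

An increment of $\alpha$ is the relevance probability of the next candidate times the probability that the first group is incomplete. Both factors are nonincreasing. The increments of $\beta$ are nonincreasing as well.

At each step MatchRank takes the larger of the next available increments of $\alpha$ and $\beta$. After $k$ steps it has collected the $k$ largest increments, whose sum is $\max_{i+j=k}(\alpha(i)+\beta(j))$. ∎

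### A.4 Proof of Theorem 3

We use the pattern of Example 1, tuned so that the two pools cannot be told apart. Take integers $K,K'\ge s$, and put $\theta=K'/K$ and $\pi=\theta/(\theta+s)$. There are $s-1$ *helpers* and $K+K'$ *ordinary* candidates.

For each set $U$ of $K$ ordinary candidates we define an instance. First draw $s$ *needed* candidates:

- with probability $1-\pi$, the helpers and one uniformly random member of $U$;
- with probability $\pi$, a uniformly random set of $s$ ordinary candidates outside $U$.

Pair the needed candidates with the slots by a uniformly random bijection. These are the only relevant pairs.

A member of $U$ is needed with probability $(1-\pi)/K$. Any other ordinary candidate is needed with probability $\pi s/K'$. Both equal $s/((\theta+s)K)$. Consequently

$$M(X)=\sum_{C\in X}P(C\text{ is needed})$$

does not depend on $U$. The row of a candidate is a uniformly random unit vector if the candidate is needed, and zero otherwise, so its distribution does not depend on $U$ either. The ranker's output therefore has the same distribution for all $U$.

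Now draw $U$ uniformly, draw the needed candidates, and pick a uniformly random ordinary candidate among them. By symmetry this candidate is uniform among all ordinary candidates, and it is independent of the ranking. Its expected position is at least $(K+K')/2$, and $k_{\min}$ is at least its position. So for some $U$ the ranker's expected cost is at least $K(1+\theta)/2$.

For every $U$, ranking the helpers, then $U$, then the rest gives

$$\mathrm{OPT}\le s-1+(1-\pi)\frac{K+1}2+\pi K(1+\theta)\le s+K\,\frac{s+2\theta+2\theta^2}{2(s+\theta)}.$$

Let $K\to\infty$ with $\theta\to\sqrt{s/2}$. The last fraction tends to $1$. Our lower bound on the ratio thus tends to $(1+\sqrt{s/2})/2$, which exceeds $\sqrt{s/8}$. ∎

### A.5 The Reweighted Rule of Azar and Gamzu

This rule appends the candidate $C$ that maximizes

$$\mathbb E\left[\frac{D(X_t)-D(X_t\cup\{C\})}{D(X_t)}\right],$$

with $0/0=0$. Let $h_{t+1}$ be the maximum, and let $X_t$, $f_t$ and $\mathrm{cost}$ now refer to this ranking. Dividing (1) by $D(X_t)$ and taking expectations gives $f_t\le f_u^*+u\,h_{t+1}$.

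In one outcome, the fractions collected after time $t$ sum to at most $H_s$, and they vanish if $D(X_t)=0$. Hence $\sum_{t'>t}h_{t'}\le H_sf_t$. Summing over $t$ gives $\sum_t t\,h_t\le H_s\cdot\mathrm{cost}$.

Lemma 2 with $\lambda=2H_s$ yields $\mathrm{cost}\le2H_s\,\mathrm{OPT}+\mathrm{cost}/2$. Therefore $\mathrm{cost}\le4H_s\,\mathrm{OPT}$. ∎
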